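# Clifford Coded Regression: Tolerating Known Stragglers with No Redundant Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In polynomially coded regression (PCR), each of $n$ workers stores an $r/n$ fraction of the data, and any $2\lceil n/r\rceil-1$ of them can compute a least-squares gradient in one round. Together they perform about twice the arithmetic of the uncoded computation. We show that this redundancy can be removed completely if the workers are told which of them are active, as in elastic computing or under persistent stragglers. For $r\ge2$ we construct a real linear code with the same storage in which any $K=\lceil 2n/r\rceil$ workers each perform exactly $1/K$ of the uncoded multiplications per iteration. A new active set requires no data movement, only a local change of basis that costs $O(K)$ iterations. Among linear encodings with bilinear worker computations, the threshold is optimal to within one worker. The code divides the data into $K2^{K-1}$ pieces, and $K2^{O(1/\epsilon)}$ pieces suffice for overhead $1+\epsilon$. For products of two stored matrices we remove the redundancy at exactly the MatDot threshold. Given two spare workers, that construction uses the fewest pieces possible among interleaved Reed–Solomon codes. All results assume exact arithmetic.

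## I. Introduction

Distributed gradient descent stalls when a worker is slow or has been preempted. Redundant storage lets the other workers continue without it. A scheme is usually judged by its *recovery threshold*, the number of workers that always suffices to obtain the gradient.

Suppose each of $n$ workers stores an $r/n$ fraction of the dataset. Gradient coding (GC) [2] replicates uncoded data and has threshold $n-r+1$. For least squares, Li et al. [1] encoded the data itself. Their scheme, PCR, has threshold

$$K_{\rm PCR}=2k-1,\qquad k=\lceil n/r\rceil .$$

The same threshold appears in MatDot codes [3], entangled polynomial codes [4] and Lagrange coded computing [5].

The parameter $r$ of [1] measures storage and computation at once. Each of the $2k-1$ workers processes a $1/k$ fraction of the data, so the gradient is paid for almost twice. The reason is that the product of two polynomials with $k$ coefficients has $2k-1$ coefficients.

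Stragglers often persist for many iterations, and preemptions are announced. The workers then know the active set and can adapt to it. This is the setting of coded elastic computing, introduced by Yang et al. [6] and developed in [7]–[9]. For linear maps, adaptation removes all redundant computation. Yang et al. also remove MatDot's factor of two for matrix products, by encoding one operand *after* the active set is known. For regression they use two rounds, passing a residual with one entry per sample through the master and re-encoding it.

These methods do not cover PCR's setting. There, both factors are encoded in advance, there is one round, and the message length does not depend on the number of samples. To our knowledge, the only earlier way to avoid redundant computation in that setting is to store uncoded data, which brings the threshold back to $n-r+1$.

### A. Contributions

We introduce *Clifford coded regression* (CCR). For a known active set, it combines a threshold within one worker of PCR's with the computation cost of the uncoded algorithm. Table I summarizes the comparison.

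| Scheme | Needs the active set | Threshold | Total work relative to uncoded | Threshold for $n=40$, $r=10$ |
|---|---|---|---|---|
| GC [2] | no | $n-r+1$ | $r(n-r+1)/n$ | 31 |
| Uncoded storage, reassigned | yes | $n-r+1$ | $1$ | 31 |
| PCR [1] | no | $2k-1$ | $2-1/k$ | 7 |
| CCR | yes | $2k$ | $1$ | 8 |

*Table I. One-round schemes with storage fraction $r/n=1/k$. Work is counted over a set of workers of threshold size.*

The main idea is to replace PCR's scalar interpolation weights by matrices from a Clifford algebra. Such a matrix loses half of its rank when a *single* scalar equation holds. One spare worker provides enough freedom to satisfy this equation at all active workers simultaneously. Each worker then performs half as many multiplications, which cancels the factor of two.

We also prove the following.

- Among linear encodings with bilinear worker computations, CCR's threshold is optimal to within one worker. In the same class, a scheme with at least two spare workers that does not adapt to the active set must do about twice the uncoded work.
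- For products of two stored matrices, redundant computation can be removed at threshold exactly $2k-1$. With two spare workers, we determine the least number of pieces that an interleaved Reed–Solomon code needs to do so. It is exponential in $k$.

## II. Problem setting and main results

### A. Distributed gradient descent for regression problems

Let $X\in\mathbb R^{m\times d}$, with $d\ge2$, be the feature matrix and $y$ the label vector. The gradient of $\|Xw-y\|^2$ is $2X^\top Xw-2X^\top y$. As in [1], the master holds $X^\top y$, so the workers' task is to compute $X^\top Xw$. Without coding, this takes $2md$ multiplications.

Divide the samples into $b$ equal *pieces* $X_1,\dots,X_b\in\mathbb R^{d\times m/b}$, so that $X^\top X=\sum_iX_iX_i^\top$. The designer chooses $b$. We assume that $b$ divides $m$, padding with zeros if necessary. For $p\in\mathbb R^b$, write $X(p)=\sum_ip_iX_i$.

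### B. Coded computation schemes and their recovery thresholds

The workers are numbered $0,\dots,n-1$. A scheme has three parts.

- **Encoding.** Worker $j$ is assigned a subspace $V_j\subseteq\mathbb R^b$ with $\dim V_j\le\mu b$, and stores $X(p)$ for $p$ in a basis of $V_j$. The *storage fraction* is $\mu$, and the model of [1] corresponds to $\mu=r/n$. Encoding takes place before the active set is known.
- **Computation.** Given the active set $S$, worker $j\in S$ chooses $p_1,\dots,p_c,q_1,\dots,q_c\in V_j$. It forms the *working pieces* $X(p_i)$ and $X(q_i)$ once. In every iteration it returns $\sum_iX(p_i)\big(X(q_i)^\top w\big)$, using $2cmd/b$ multiplications. The *load* of the scheme is the largest value of $c/b$.
- **Decoding.** The master adds the returned vectors.

Put $Q_j^S=\sum_ip_iq_i^\top$. The sum is correct for all $X$ and $w$ exactly when

$$\sum_{j\in S}Q_j^S=I_b. \tag{1}$$

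Any decoding coefficients can be absorbed into the $p_i$. We call a scheme *oblivious* if the $q_i$ do not depend on $S$ and the $p_i$ depend on $S$ only through scalar factors. GC and PCR are oblivious. Nonlinear preprocessing, such as forming $X^\top X$ in advance, is outside the model.

**Definition 1.** A scheme has *threshold* $K$ if (1) holds for every set $S$ of $K$ workers. Its *overhead* is $K$ times its load. Comparing ranks in (1) shows that the overhead is at least $1$. The scheme is *work-conserving* if equality holds. Let $K^*(r)$ be the least threshold of a work-conserving scheme with storage fraction $r/n$.

> Does a threshold proportional to $n/r$ require redundant computation, or only redundant storage?

### C. Main results

**Theorem 1.** *For $2\le r\le n$,*

$$\left\lceil \frac{2n}{r}\right\rceil-1\;\le\;K^*(r)\;\le\;\left\lceil \frac{2n}{r}\right\rceil .$$

*The upper bound is attained with $b=K2^{K-1}$ pieces, where $K=\lceil 2n/r\rceil$. The lower bound holds for schemes of any load.*

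The two bounds follow from the next two theorems.

**Theorem 2.** *Let $h,t\ge2$ be integers, and let $K\le n$ be a positive integer with $t(K-h+1)\ge K$. There is a scheme over $\mathbb R$ with $b=h2^{t-1}$ pieces, storage fraction $2/h$, load $1/h$ and threshold $K$.*

The choice $t=K=h$ is work-conserving. For general $t$, the least admissible threshold is $K=\lceil t(h-1)/(t-1)\rceil$, and its overhead is less than $1+1/(t-1)$. Thus overhead $1+\epsilon$ needs only $2^{O(1/\epsilon)}$ stored pieces per worker.

**Theorem 3.** *Let $\mathbb F$ be any field and $n\ge K+2$. Let $U_j,V_j\subseteq\mathbb F^b$ be subspaces of dimension at most $\mu b$. Suppose that for every set $S$ of $K$ workers, (1) has a solution in which $Q_j^S$ has its columns in $U_j$ and its rows in $V_j$. Then $\mu\ge 2/(K+1)$.*

To deduce the upper bound of Theorem 1, take $t=K=h=\lceil2n/r\rceil\le n$ in Theorem 2. For the lower bound, apply Theorem 3 with $U_j=V_j$ when $K\le n-2$. When $K\ge n-1$, the bound holds because $r\ge2$.

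**Remark 1 (The value of knowing the active set).** For an oblivious scheme, apply Theorem 3 to the spans of the $p_i$ and of the $q_i$. If $n\ge K+2$, the overhead is at least $2K/(K+1)$, however much the workers store. So PCR's overhead cannot be avoided by oblivious schemes, while Theorem 2 removes it once the active set is known.

**Remark 2 (Unequal speeds).** The same stored data supports any loads $\gamma_j\in[0,1/K]$ with $\sum_j\gamma_j=1$, up to rounding, where $K=\lceil 2n/r\rceil$. Such a vector is a convex combination of vectors $\mathbf 1_S/K$ with $|S|=K$. The encoding never mixes different columns of a piece, so we may divide the columns in these proportions and use a different $S$ for each part. This is the time sharing of [6], [7]. Hence work can be assigned in proportion to known speeds, with no overhead, whenever no worker has more than $1/K$ of the total speed.

## III. Clifford coded regression

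### A. Illustrative example

Take three pieces, and let worker $j$ store $\tilde X_j=X_1+jX_2$ and $X_3$. Suppose that workers $0,1,2$ are active. With the interpolation weights $(a_0,a_1,a_2)=(\frac32,-1,\frac12)$,

$$\sum_ja_j\tilde X_j\tilde X_j^\top=X_1X_1^\top+X_2X_2^\top .$$

This identity is of PCR type: it spends three products on two pieces.

The three coded pieces also satisfy $\tilde X_0-2\tilde X_1+\tilde X_2=0$, and this relation can carry the third piece at no cost. Put $(\theta_0,\theta_1,\theta_2)=(\frac23,2,2)$. Then $(a_j\theta_j)_j=(1,-2,1)$ and $\sum_ja_j\theta_j^2=-\frac43$. The cross terms cancel, and

$$\sum_ja_j\big(\tilde X_j+\theta_jX_3\big)\big(\tilde X_j-\tfrac34\theta_jX_3\big)^\top=X_1X_1^\top+X_2X_2^\top+X_3X_3^\top .$$

Three products now account for three pieces. The general scheme also uses relations among coded pieces to lower the number of products, but it replicates no data.

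### B. Description of CCR and characterization of its recovery threshold

We prove Theorem 2. Write $\mathcal P_s$ for the polynomials of degree less than $s$. Put $\beta_j=j$ and $\sigma=K-h+1$, so that $\sigma\ge1$ and $t\sigma\ge K$.

For a set $S$ of $K$ workers, let $(\ell_j)_{j\in S}$ be the Lagrange basis of $\mathcal P_K$ at the points $\beta_j$. Let $\kappa_j\ne0$ be the leading coefficient of $\ell_j$. Interpolation gives

$$p=\sum_{j\in S}p(\beta_j)\ell_j\quad(p\in\mathcal P_K),\qquad\quad \sum_{j\in S}\kappa_jp(\beta_j)=0\quad(p\in\mathcal P_{K-1}). \tag{2}$$

**Matrix weights.** Index the standard basis of $\mathbb R^{2^t}$ by the subsets $T\subseteq\{1,\dots,t\}$. For $1\le l\le t$, define

$$C_le_T=\begin{cases}(-1)^{|\{i\in T:\,i<l\}|}\,e_{T\cup\{l\}},&l\notin T,\\ 0,&l\in T.\end{cases}$$

These are the standard fermionic creation matrices, or equivalently exterior multiplication by the basis vectors of $\mathbb R^t$. They change the parity of $|T|$ and satisfy

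$$C_lC_i+C_iC_l=0,\qquad C_lC_i^\top+C_i^\top C_l=\delta_{li}I. \tag{3}$$

**Lemma 1.** *Let $a\neq0$ and $u,v\in\mathbb R^t$ satisfy $\langle u,v\rangle=a^2$. Then $W=aI+\sum_l(u_lC_l+v_lC_l^\top)$ factors as $\Phi\Psi^\top$, where $\Phi$ and $\Psi$ have $2^{t-1}$ columns, each with at most $t+1$ nonzero entries.*

*Proof.* Let $D=W-aI$. By (3), $D^2=\langle u,v\rangle I=a^2I$. List the even subsets first. Then $D$ has zero diagonal blocks, and its off-diagonal blocks satisfy $D_{10}D_{01}=a^2I$. Hence

$$W=\begin{pmatrix}aI&D_{01}\\D_{10}&aI\end{pmatrix}=\begin{pmatrix}aI\\D_{10}\end{pmatrix}\begin{pmatrix}I&a^{-1}D_{01}\end{pmatrix}. \tag{4}$$

Every row and column of $D$ has at most $t$ nonzero entries. ∎

**Data encoding and placement.** Let $E$ be the space of vector polynomials $f=(f_T)_T$ with $f_T\in\mathcal P_{\lfloor h/2\rfloor}$ for even $|T|$ and $f_T\in\mathcal P_{\lceil h/2\rceil}$ for odd $|T|$. Its dimension is $h2^{t-1}=b$. For $f,g\in E$,

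$$\deg(f^\top g)\le h-1\le K-1,\qquad \deg(f^\top C_lg),\ \deg(f^\top C_l^\top g)\le h-2. \tag{5}$$

Let $\lambda_0(p)=\int_{-1}^0p(x)\,dx$. Given linear functionals $\lambda_1,\dots,\lambda_t$ on $\mathcal P_K$, define a symmetric bilinear form on $E$ by

$$H(f,g)=\lambda_0(f^\top g)+\sum_{l=1}^t\lambda_l\big(f^\top(C_l+C_l^\top)g\big). \tag{6}$$

**Lemma 2.** *The functionals can be chosen so that $H$ is positive definite and, for every $S$, the $K\times t\sigma$ matrix*

$$M_S=\big(\lambda_l(\ell_j)\,\beta_j^{\,i}\big)_{j\in S;\ 1\le l\le t,\ 0\le i<\sigma}$$

*has rank $K$.*

*Proof.* Fix $S$. The values $\lambda_l(\ell_j)$ can be prescribed freely. Taking $\lambda_l(\ell_j)=\beta_j^{\sigma(l-1)}$ makes $M_S$ a Vandermonde matrix with $t\sigma\ge K$ columns. So some $K\times K$ minor of $M_S$ is a nonzero polynomial in the functionals. The product of these polynomials over all $S$ is nonzero, and we choose the functionals outside its zero set.

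Multiplying $\lambda_1,\dots,\lambda_t$ by a common $\varepsilon>0$ preserves all these ranks. The first term of (6) is positive definite, so $H$ is positive definite when $\varepsilon$ is small. ∎

In the work-conserving case $t=K=h$, one may take $\lambda_l(p)$ to be $\varepsilon$ times the coefficient of $x^{l-1}$ in $p$. The code then does not depend on $n$, and workers can be added indefinitely.

Choose an $H$-orthonormal basis $f_1,\dots,f_b$ of $E$. Worker $j$ stores the $2^t$ pieces

$$\tilde X_{j,T}=\sum_{i=1}^bf_{i,T}(\beta_j)\,X_i .$$

Thus $V_j$ is the row space of $G_j=[f_1(\beta_j)\ \cdots\ f_b(\beta_j)]$, and the storage fraction is $2^t/b=2/h$.

**Local computation.** Given $S$, put

$$a_j=\lambda_0(\ell_j),\qquad u_{j,l}=\lambda_l(\ell_j).$$

Since $\ell_j$ has no zero in $(-1,0)$, we have $a_j\ne0$. Choose polynomials $z_1,\dots,z_t\in\mathcal P_\sigma$ such that

$$\sum_{l=1}^tu_{j,l}\,z_l(\beta_j)=\frac{a_j^2-\|u_j\|^2}{\kappa_j}\qquad(j\in S). \tag{7}$$

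This is a linear system with coefficient matrix $M_S$, so it has a solution by Lemma 2. All workers use the same solution, for example the one of least norm. Define

$$v_{j,l}=u_{j,l}+\kappa_jz_l(\beta_j),\qquad W_j=a_jI+\sum_l\big(u_{j,l}C_l+v_{j,l}C_l^\top\big).$$

Equation (7) says that $\langle u_j,v_j\rangle=a_j^2$. Lemma 1 therefore gives $W_j=\Phi_j\Psi_j^\top$ with $2^{t-1}$ columns in each factor.

Worker $j$ takes the columns of $G_j^\top\Phi_j$ as its vectors $p_i$, and the columns of $G_j^\top\Psi_j$ as its vectors $q_i$. These lie in $V_j$, the load is $2^{t-1}/b=1/h$, and $Q_j^S=G_j^\top W_jG_j$.

**Aggregation and decoding.** For $f,g\in E$, the first identity of (2) and the degree bounds (5) give

$$\sum_{j\in S}f(\beta_j)^\top W_j\,g(\beta_j)=H(f,g)+\sum_{l=1}^t\sum_{j\in S}\kappa_j\,\big(z_l\,f^\top C_l^\top g\big)(\beta_j).$$

The polynomial $z_lf^\top C_l^\top g$ has degree at most $(\sigma-1)+(h-2)=K-2$. By the second identity of (2), the double sum vanishes. Taking $f=f_i$ and $g=f_{i'}$ yields

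$$\Big(\sum_{j\in S}Q_j^S\Big)_{ii'}=H(f_i,f_{i'})=\delta_{ii'}.$$

This is (1), and Theorem 2 follows. ∎

### C. Complexity analysis of CCR

**Computation cost at each worker.** An iteration takes $2md/h$ multiplications. In the first experiment of [1], $n=40$, $r=10$ and $m=8000$. For these parameters CCR uses $1024$ pieces, and any eight workers each do $1/8$ of the uncoded work, apart from padding. Under PCR, seven workers each do $1/4$.

**Communication and decoding.** Each active worker receives one vector of length $d$ and returns one. The master only adds them.

**Changing the active set.** The cost of solving (7) does not depend on $m$ or $d$. By Lemma 1, each of the $2^t$ working pieces is a combination of at most $t+1$ stored pieces. Forming them therefore costs as much as $t+1$ iterations, and no data is sent.

The working pieces can overwrite the stored ones. Let $\tilde X^0$ and $\tilde X^1$ denote the lists of even and odd stored pieces, and drop the index $j$. By (4), the working pieces are

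$$a\tilde X^0+D_{10}^\top\tilde X^1\qquad\text{and}\qquad\tilde X^0+a^{-1}D_{01}\tilde X^1 .$$

They determine $(D_{10}^\top-D_{01})\tilde X^1$. By (3), $(D^\top-D)^2=-\|u-v\|^2I$. So if $u\ne v$, the stored pieces can be recovered with $O(t)$ operations per entry. If $u=v$, the two lists are proportional, and the worker keeps one of them together with $\tilde X^1$.

Consequently, if the active set is chosen $J'$ times during $J$ iterations, each worker's total cost is that of $J+O(tJ')$ iterations. This includes repeating any iteration interrupted by a change.

**Limitations.** CCR is useful when active sets last for many more than $t$ iterations. It halves the number of multiplications, but a worker still reads as many distinct entries as it stores. We make no claim about numerical conditioning, and we report no experiments.

## IV. Lower bound on the recovery threshold

We prove Theorem 3. For linear codes with one coded block per worker, the bound $2k-1$ is due to Yu, Maddah-Ali and Avestimehr [4]. Here workers hold arbitrary subspaces and use matrix weights that depend on $S$, so a different argument is needed. We average over subsets of workers, as in the converse for priority encoding [14].

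Fix a set $\Omega$ of $K+2$ workers. For $A\subseteq\Omega$, put $U_A=\sum_{j\in A}U_j$. For nonempty $A$, put

$$\check U_A=\bigcap_{i\in A}U_{A\setminus\{i\}} .$$

Define $V_A$ and $\check V_A$ in the same way.

Let $\Omega=A\sqcup A'$ with both parts nonempty, and take $i\in A$ and $i'\in A'$. Suppose that $x\perp U_{A\setminus\{i\}}$ and $x'\perp V_{A'\setminus\{i'\}}$. Applying (1) to $S=\Omega\setminus\{i,i'\}$ gives $x^\top x'=0$, because every term $x^\top Q_j^Sx'$ vanishes. As $i$ and $i'$ vary, such vectors span $\check U_A^\perp$ and $\check V_{A'}^\perp$. These two spaces are therefore orthogonal, and

$$\dim\check U_A+\dim\check V_{A'}\ge b. \tag{8}$$

Next, consider the natural map $U_A\to\bigoplus_{i\in A}U_A/U_{A\setminus\{i\}}$. Its kernel is $\check U_A$. It is surjective, because $U_i$ maps onto the $i$th summand and to zero in the others.

Let $\eta_s$ and $y_s$ be the averages of $\dim U_A/b$ and $\dim\check U_A/b$ over the sets $A$ of size $s$. Counting dimensions gives

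$$y_{s+1}=(s+1)\eta_s-s\,\eta_{s+1}. \tag{9}$$

The spaces $\check U_A$ increase with $A$, so $y_s$ is nondecreasing. Also $y_1=0$. By (1), $\eta_K=1$ and $y_{K+1}=1$. Hence there is a random variable $\tau\in\{1,\dots,K\}$ with $\Pr(\tau\le s)=y_{s+1}$ for $0\le s\le K$.

Divide (9) by $s(s+1)$ and sum over $1\le s<K$. This gives

$$\mu\ge\eta_1=\frac1K+\sum_{s=1}^{K-1}\frac{\Pr(\tau\le s)}{s(s+1)}=\mathbb E\frac1\tau .$$

Define $\tau'$ from the spaces $V_j$ in the same way. Averaging (8) shows that

$$\Pr(\tau\le s)+\Pr(\tau'\le K-s)\ge1\qquad(0\le s\le K).$$

Summing over $s$ gives $\mathbb E\tau+\mathbb E\tau'\le K+1$. By convexity of $1/x$,

$$2\mu\ge\frac1{\mathbb E\tau}+\frac1{\mathbb E\tau'}\ge\frac4{K+1}.$$

This proves Theorem 3, and with it Theorem 1. ∎

## V. Matrix products and the number of pieces

The model of Section II also applies to a product $\sum_iA_iB_i^\top$ over a field $\mathbb F$. Worker $j$ stores coded pieces of $A$ and of $B$, indexed by subspaces $U_j$ and $V_j$. Correctness is again (1), and the load is the largest value of $\operatorname{rank}Q_j^S/b$.

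A *polynomial code of order $k$* is an interleaved Reed–Solomon encoding. It is given by distinct points $\beta_j\in\mathbb F$ and two bases $(f_i)$ and $(g_i)$ of $\mathcal P_k^{\,\rho}$, where $b=k\rho$. Worker $j$ stores the $\rho$ coordinates of $\sum_if_i(\beta_j)A_i$ and of $\sum_ig_i(\beta_j)B_i$. This is a $1/k$ fraction of each operand.

Let $H$ be the nondegenerate bilinear form with $H(f_i,g_{i'})=\delta_{ii'}$. Condition (1) becomes

$$H(f,g)=\sum_{j\in S}f(\beta_j)^\top W_j^S\,g(\beta_j), \tag{10}$$

where $\operatorname{rank}W_j^S=\operatorname{rank}Q_j^S$. MatDot and PCR are polynomial codes, and so is CCR for even $h$. Regression with a single stored copy is the case $A_i=B_i$ and $f_i=g_i$.

**Theorem 4.** *Let $k\ge2$, $K=2k-1\le n$ and $|\mathbb F|\ge n$.*

1. *There is a work-conserving polynomial code of order $k$ and threshold $K$ with $b=K\binom{K-1}{k-1}$.*
2. *If $n\ge K+2$, every work-conserving polynomial code of order $k$ and threshold $K$ has $b\ge K\binom{K-1}{k-1}$.*
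3. *If $n\ge K+2$ and $\mathbb F=\mathbb R$, no such code has $f_i=g_i$ for all $i$.*

When $n\ge K+2$, Theorem 3 shows that the threshold in part 1 is the least possible at this storage. Part 3 shows that, for real regression, polynomial codes need CCR's one additional worker. We do not know whether parts 2 and 3 hold for all linear encodings.

### A. The exterior code

Identify $\mathbb F^\rho$ with $\Lambda^{k-1}\mathcal P_K$, and fix an identification $\Lambda^K\mathcal P_K\cong\mathbb F$. For $p\in\mathcal P_K$, define a bilinear form on $\mathbb F^\rho$ by

$$\mathcal L(p)(y,z)=p\wedge y\wedge z .$$

For $p\ne0$ it has rank $\binom{K-1}{k-1}$, as one sees by extending $p$ to a basis of $\mathcal P_K$.

Define $H(py,qz)=\mathcal L(pq)(y,z)$ for $p,q\in\mathcal P_k$. By interpolation, (10) holds for every $S$ with $W_j^S=\mathcal L(\ell_j)$. Since $b=k\binom K{k-1}=K\binom{K-1}{k-1}$, the load is exactly $1/K$.

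It remains to show that $H$ is nondegenerate, for then we may choose dual bases $(f_i)$ and $(g_i)$. Suppose that $H(\cdot,g)=0$. Fix $S$ and expand $g=\sum_Tg_T\,\ell_T$, where $\ell_T=\bigwedge_{j\in T}\ell_j$ and $T$ ranges over the $(k-1)$-subsets of $S$. Testing against $q\,\ell_{T'}$ gives

$$\sum_{j\in S\setminus T'}\pm\,q(\beta_j)\,g_{S\setminus(T'\cup\{j\})}(\beta_j)=0\qquad(q\in\mathcal P_k).$$

There are $k$ terms, and the $k$ values $q(\beta_j)$ are arbitrary. Hence $g_T(\beta_j)=0$ whenever $j\in S\setminus T$. Each $g_T\in\mathcal P_k$ has $k$ zeros, so $g=0$. This proves part 1. ∎

**Remark 3.** The nondegeneracy of this form is known. It is Landsberg's statement that the Koszul flattening of the Toeplitz tensor is invertible [10]. Derksen and Makam [11] used it to show that noncommutative rank can approach twice commutative rank. The new step is to combine it with Lagrange interpolation, which turns this gap into a saving of computation on every active set.

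### B. Lower bound on the number of pieces

We prove parts 2 and 3. Take a code as in part 2, put $c=b/K$, and extend scalars to the algebraic closure of $\mathbb F$.

By (10), the linear map $\mathcal L(p)=\sum_{j\in S}p(\beta_j)W_j^S$ on $\mathcal P_K$ satisfies

$$H(py,qz)=y^\top\mathcal L(pq)\,z .$$

The products $pq$ span $\mathcal P_K$, so $\mathcal L$ does not depend on $S$. Moreover $W_j^S=\mathcal L(\ell_j)$. Thus $\operatorname{rank}\mathcal L(p)\le c$ whenever $p$ has $K-1$ distinct roots among the points $\beta_j$.

We use the following observation twice. Suppose that $H$ is nondegenerate on spaces of dimension $Kc$, and that (10) holds with $W_j=\Phi_j\Psi_j^\top$, where each factor has $c$ columns. Then

$$f\mapsto\big(\Phi_j^\top f(\beta_j)\big)_{j\in S}\quad\text{and}\quad g\mapsto\big(\Psi_j^\top g(\beta_j)\big)_{j\in S}\quad\text{are bijections onto }\mathbb F^{Kc}. \tag{11}$$

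Indeed, $H$ is the standard pairing of the two images, so both maps are injective. In particular, each $\Phi_j$, $\Psi_j$ and $W_j$ has rank exactly $c$.

**Lemma 3.** *Every matrix $\mathcal L(p)$, for $p\in\mathcal P_K$, has rank at most $c$.*

*Proof.* Call a set $\Omega$ of at least $K+2$ points *good* if $\operatorname{rank}\mathcal L(p)\le c$ for every $p$ with $K-1$ distinct roots in $\Omega$. The workers' points form a good set. We show that any point can be added to a good set. The lemma then follows, because polynomials with $K-1$ distinct roots are Zariski dense in $\mathcal P_K$.

Fix a $K$-subset $S\subset\Omega$ and $j\in S$, and factor each $W_i=\mathcal L(\ell_i)$ as above. For $i\ne j$, write

$$\operatorname{rank}[\Psi_i\ \Psi_j]=c+\alpha_i,\qquad \operatorname{rank}[\Phi_i\ \Phi_j]=c+\alpha_i' .$$

Then $\alpha_i$ is the rank of $\Psi_i^\top$ on $\ker\Psi_j^\top$. The polynomials with coefficients in this kernel form a space of dimension $k(\rho-c)=(k-1)c$. Restricting (11) to that space gives $\sum_{i\ne j}\alpha_i\ge(k-1)c$. The same holds for the $\alpha_i'$, so

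$$\sum_{i\ne j}(\alpha_i+\alpha_i')\ge(K-1)c. \tag{12}$$

For $s\ne0$, write $W_i+sW_j=M\Delta_sN$, where

$$M=[\Phi_i\ \Phi_j],\qquad \Delta_s=\operatorname{diag}(I,sI),\qquad N=[\Psi_i\ \Psi_j]^\top .$$

Then

$$\operatorname{rank}(W_i+sW_j)=\operatorname{rank}N-\dim(\ker M\cap\Delta_s\operatorname{im}N)\ge\alpha_i+\alpha_i',$$

with equality exactly when $\Delta_s^{-1}\ker M\subseteq\operatorname{im}N$.

Two points of $\Omega\setminus S$ give two distinct nonzero values of $s$ for which $\ell_i+s\ell_j$ has $K-1$ distinct roots in $\Omega$. At these values the rank is at most $c$, so $\alpha_i+\alpha_i'\le c$. By (12), $\alpha_i+\alpha_i'=c$ for every $i\neq j$. Hence the containment holds at both values of $s$. It is an affine-linear condition in $1/s$, so it holds for all $s\ne0$.

Every combination of $W_i$ and $W_j$ therefore has rank at most $c$. As $S$, $i$ and $j$ vary, these combinations include $\mathcal L(p)$ for every $p$ with $K-2$ distinct roots in $\Omega$. So $\Omega$ remains good when a point is added. ∎

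Part 3 now follows. If the code is real and $f_i=g_i$, then $H$ is positive definite. So $\mathcal L(1)$ has rank $\rho=Kc/k>c$, contradicting Lemma 3.

Part 2 is the case $k_1=k_2=k$ of the next lemma. Its proof uses the block form of Flanders [12], which Fortin and Reutenauer [13] and Derksen and Makam [11] applied to noncommutative rank.

**Lemma 4.** *Let $k_1,k_2,c\ge1$ and $K=k_1+k_2-1$. Over an infinite field, let $\mathcal L$ map $\mathcal P_K$ linearly to bilinear forms of rank at most $c$ on $Y\times Z$, where $k_1\dim Y=k_2\dim Z=Kc$. Suppose that $H(py,qz)=\mathcal L(pq)(y,z)$ is nondegenerate on $(\mathcal P_{k_1}\otimes Y)\times(\mathcal P_{k_2}\otimes Z)$. Then $c\ge\binom{K-1}{k_1-1}$.*

*Proof.* We use induction on $K$. The claim is trivial if $k_1=1$ or $k_2=1$, so assume that both are at least $2$.

Fix a set $S$ of $K$ points and $j\in S$. By (11), $W_j=\mathcal L(\ell_j)$ has rank $c$. Let $Y_0$ and $Z_0$ be its left and right kernels, and choose bases in which $W_j=\operatorname{diag}(I_c,0)$.

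All minors of order $c+1$ of $sW_j+\mathcal L(p)$ vanish identically in $s$. Their coefficients of $s^c$ include the entries of the lower right block of $\mathcal L(p)$. Hence

$$\mathcal L(p)=\begin{pmatrix}*&\mathcal L_{12}(p)\\ \mathcal L_{21}(p)&0\end{pmatrix},\qquad \operatorname{rank}\mathcal L_{12}(p)+\operatorname{rank}\mathcal L_{21}(p)\le c .$$

For $p\in\mathcal P_{K-1}$, put

$$\mathcal L'(p)=\mathcal L_{12}\big((x-\beta_j)p\big),\qquad \mathcal L''(p)=\mathcal L_{21}\big((x-\beta_j)p\big).$$

Let $c'$ and $c''$ be their maximal ranks. A generic $p$ attains both maxima, so $c'+c''\le c$.

The map $\mathcal L'$ defines a form $H'$ on $(\mathcal P_{k_1-1}\otimes Y/Y_0)\times(\mathcal P_{k_2}\otimes Z_0)$. Both spaces have dimension $(k_1-1)c$. We claim that $H'$ is nondegenerate.

Suppose that $H'(\cdot,g)=0$. Then $H(f,g)=0$ whenever $f$ is divisible by $x-\beta_j$. The same holds when $f$ is a constant in $Y_0$, by the block form. Thus $H(f,g)=0$ whenever $\Phi_j^\top f(\beta_j)=0$. By (11), this forces $\Psi_i^\top g(\beta_i)=0$ for all $i\ne j$. The same equation holds for $i=j$, because $g$ takes values in $Z_0$. Applying (11) again gives $g=0$, which proves the claim.

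By interpolation, $H'$ is a sum of $K-1$ forms of rank at most $c'$. Therefore $(K-1)c'\ge(k_1-1)c$. By symmetry, $(K-1)c''\ge(k_2-1)c$. Since $c'+c''\le c$, both inequalities are equalities.

So $\mathcal L'$ and $\mathcal L''$ satisfy the hypotheses of the lemma, with orders $(k_1-1,k_2)$ and $(k_1,k_2-1)$. By induction,

$$c=c'+c''\ge\binom{K-2}{k_1-2}+\binom{K-2}{k_1-1}=\binom{K-1}{k_1-1}.$$

This proves the lemma and completes the proof of Theorem 4. ∎
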